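# Single-loop bilevel learning without smoothness or contractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop methods for bilevel learning advance the inner problem, the adjoint equation, and the parameters by one step each. Their analysis usually rests on tracking inequalities, which require the first two steps to be contractive. For primal-dual splitting with exact total variation, neither step is contractive, dual solutions are not unique, and the solution map has kinks. We prove global convergence nevertheless, by showing that the adjoint iterates are correct on average. For semialgebraic problems with a strongly convex data term, the plain method converges to stratified critical points. With a vanishing deterministic perturbation of the parameter, it converges to Clarke stationary points of the exact objective. Both results allow minibatches. For merely convex inner problems, we show that a damped iteration for the full Jacobian converges to stationary points of the Gaussian-averaged objective, even when the solution map is discontinuous. This covers learning MRI sampling weights and blur kernels with no smoothing of total variation and no added strong convexity.

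## 1 Introduction

Learning regularisation weights, convolution kernels, or sampling patterns from $m$ training images leads to the problem
$$
\min_{\alpha\in\mathbb R^n}\ \sum_{i=1}^m J_i(S_i(\alpha))+R(\alpha)
\quad\text{with}\quad
S_i(\alpha)\in\operatorname*{arg\,min}_{x\in X_0} f_i(x;\alpha)+g(Kx;\alpha).
\tag{1.1}
$$
In the model case, $f_i(x;\alpha)=\frac12\|A_\alpha x-z_i\|^2$, the term $g\circ K$ is total variation, and $J_i$ is the squared distance to a ground-truth image.

Suonperä and Valkonen [21] proposed to take, per update of $\alpha$, one step of the primal-dual proximal splitting (PDPS) of [9] on the inner problem, and one step of a linear solver on the adjoint equation. They prove local linear convergence from an *inner* and an *adjoint tracking inequality*. To verify these, they need a twice differentiable inner problem that is strongly convex in both the primal and the dual variable. They point out three gaps. Total variation has to be smoothed. The data terms of their own experiments need not be strongly convex. Minibatching, which leaves most inner and adjoint variables out of date, is not analysed.

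Dizon and Valkonen [12] extended the tracking theory to nonconvex outer problems and to the *reduced* adjoint, a single vector in place of a full Jacobian. The recent work [22] formulates nonsmooth adjoint inclusions through coderivatives, and applies them to total variation. Its convergence analysis is again built on tracking, with growth conditions weakened to metric subregularity. Penalty methods such as [17] also admit nonsmooth inner problems, but give stationarity for a penalised reformulation. For a *fixed* parameter, iterating the derivative alongside the solver is the piggyback method of [15]. Its nonsmooth analyses in [4,7] assume strong convexity in both variables, or contractivity.

Exact total variation fits these theories poorly. Flat image regions make the dual solution non-unique, so neither the PDPS nor its linearisation is a contraction. The derivative of $S_i$ jumps, and the outer iterates may cross a jump on every step. One therefore cannot expect the adjoint error to tend to zero.

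We replace adjoint tracking by *tracking in the mean*, and prove that it holds without strict complementarity, dual uniqueness, error bounds, or good initialisation. For semialgebraic data and a bounded parameter set, we obtain the following.

1. If the $f_i$ are strongly convex, then one PDPS step and one reduced adjoint step per iteration make the objective values converge. All cluster points are critical on the strata of a fixed partition (Theorem 2.7 (i)). Minibatches are allowed.
2. If, in addition, the parameter passed to the inner step is perturbed by a vanishing sinusoid, then all cluster points are Clarke stationary for (1.1) (Theorem 2.7 (ii)). Under our abstract assumptions, some perturbation is necessary (Example 5.2).
3. If the inner problem is merely convex, with a unique solution for almost every $\alpha$, then a damped full-Jacobian method with Gaussian perturbations converges to stationary points of the Gaussian-averaged objective. If the solutions are unique and the objective is Lipschitz, a vanishing radius again gives Clarke stationarity (Theorem 2.9).

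The results are asymptotic and finite-dimensional. The adjoint step is the linearisation of the inner step; we do not treat the Gauss–Seidel splittings of [21].

In Section 2 we introduce the algorithms and prove convergence from mean tracking, following the differential inclusion method of [2,6,11]. In Section 3 we verify our assumptions for the PDPS. Section 4 establishes mean tracking, and Section 5 gives applications and examples.

For the reduced adjoint, we write the gradient error as a telescoping term, as in the perturbed test function method [16]. The difficulty is that the adjoint iterates need not be bounded, so the test function has to be Lipschitz across the singularities of the primal-dual solution set. We construct it in Appendix A from Lipschitz stratifications [18,19,20], which were recently applied to subgradient descent in [10]. Sinusoidal perturbations come from extremum seeking [1], and the use of nearby gradients from gradient sampling [8].

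For the full adjoint, we use Gaussian integration by parts. Averaging of discontinuous objectives and of solution maps appears in [14,3], and Gaussian perturbation of unrolled iterations in [23]. Our contribution is to match the correlation of the noise to the damping of the adjoint, so that inner accuracy alone controls the mean adjoint error.

### Notation and basic concepts

The letter $C$ denotes constants that may change from line to line. We write $\partial$ for the convex subdifferential, $\partial_C$ for the Clarke subdifferential, and $F^\circ(\alpha;v)$ for the Clarke directional derivative. The latter is the support function of $\partial_CF(\alpha)$, and is upper semicontinuous in $\alpha$. Elements $w$ of a dual space $U^*$ act from the left, as in $wA$.

We use standard facts on semialgebraic sets [13]: stability under first-order definitions, semialgebraic choice, dimension theory, and cell decomposition. A *partition* is a finite partition into semialgebraic $C^1$ manifolds.

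A *stratified derivative* of a Lipschitz semialgebraic map $F$ is a bounded semialgebraic matrix field $DF$ with the following property. On each member of some partition of the domain, $F$ is $C^1$, and $DF$ agrees with its differential on tangent vectors. Semialgebraic selections of the Clarke Jacobian are examples, as are their products under the chain rule [5,6]. An absolutely continuous curve $z$ is, at almost every time, tangent to the member of the partition that contains it. Hence
$$
\tfrac{d}{dt}F(z(t))=DF(z(t))\dot z(t)\quad\text{for almost every }t.
\tag{1.2}
$$

## 2 An abstract mean tracking approach

We first write the inner problem as a fixed point equation, and fix the optimality conditions. We then state the algorithms and assumptions, and prove convergence using the mean tracking results of Section 4.

### 2.1 Problem description

Throughout, $R$ is proper, convex, and semialgebraic, and is $L_R$-Lipschitz on its compact domain. We fix a compact box $\Omega$ with $\operatorname{dom}R\subset\operatorname{int}\Omega$.

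For each $i$, one step of the inner algorithm is a continuous map $T_i:\mathcal U_i\times\Omega\to\mathcal U_i$. Here $\mathcal U_i$ is a nonempty compact convex semialgebraic subset of a finite-dimensional Hilbert space $U_i$. Fixed points exist by Brouwer's theorem. We seek to minimise $\Psi:=\Phi+R$, where
$$
\Phi:=\sum_{i=1}^m\Phi_i,\qquad \Phi_i(\alpha):=\min\{J_i(u)\mid u=T_i(u,\alpha)\}.
$$
In our results, $J_i$ is constant on the fixed point set for all, or almost all, $\alpha$. For the PDPS, $u=(x,y)$ and $J_i$ depends only on $x$. We drop the index $i$ when it is fixed.

### 2.2 Optimality conditions

We call $\alpha$ *Clarke stationary* if
$$
0\in\partial_C\Phi(\alpha)+\partial R(\alpha).
\tag{2.1}
$$

Let $F$ be Lipschitz on $\Omega$. A partition $\mathcal M$ of $\Omega$ is *adapted* to $F$ if $\operatorname{dom}R$ is a union of members, and the members, as well as the restrictions to them of $F$ and (within its domain) $R$, are $C^n$. Write $M_\alpha$ for the member containing $\alpha$, and $F'(\alpha;v)$ for the derivative of $F|_{M_\alpha}$. Set
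$$
\partial_{\mathcal M}F(\alpha):=\{q\in\mathbb R^n\mid \langle q,v\rangle=F'(\alpha;v)\text{ for all }v\text{ tangent to }M_\alpha\text{ at }\alpha\}.
$$
On the open members, whose union has full measure, this set is $\{\nabla F(\alpha)\}$. If $F$ is semialgebraic, every partition has an adapted refinement with $\partial_CF\subset\partial_{\mathcal M}F$ on $\operatorname{dom}R$ [5]. We call $\alpha$ *$\mathcal M$-critical* if $0\in\partial_{\mathcal M}\Phi(\alpha)+\partial R(\alpha)$.

### 2.3 Algorithms

We split a stratified derivative of $T$ as $DT=(A,B)$, where $A$ acts on $u$ and $B$ on $\alpha$. The first algorithm iterates the reduced adjoint equation $w=wA+J'(u)$.

> **Algorithm 2.1 (reduced adjoint).** Pick $\alpha^1\in\operatorname{dom}R$ and $u_i^1\in\mathcal U_i$, and set $w_i^1=0\in U_i^*$. For $k\ge1$:
>
> 1. Set $\beta^k=\alpha^k+r_k\xi^k$, and choose a batch $I_k\subset\{1,\dots,m\}$.
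> 2. For $i\in I_k$, with $(A,B)=DT_i(u_i^k,\beta^k)$, set
> $$u_i^{k+1}=T_i(u_i^k,\beta^k),\qquad \tilde w_i^{k}=w_i^kA+J_i'(u_i^k),\qquad q_i^k=w_i^kB.$$
> Set $w_i^{k+1}=\tilde w_i^k$ if $\|\tilde w_i^k\|\le\rho_k$, and otherwise restart with $w_i^{k+1}=0$. For $i\notin I_k$, keep $u_i$ and $w_i$ unchanged.
> 3. Set $q^k=\nu^{-1}\sum_{i\in I_k}q_i^k$ and $\alpha^{k+1}=\operatorname{prox}_{\sigma_kR}(\alpha^k-\sigma_kq^k)$.

Here $\nu\in(0,1]$ is the sampling frequency, and $r_k\xi^k$ is an optional perturbation.

The second algorithm iterates the full Jacobian, as in [21]. It uses full batches, so we stack the samples and take $m=1$. Since Gaussian noise is unbounded, we fix a Lipschitz $C^1$ diffeomorphism $\varpi:\mathbb R^n\to\operatorname{int}\Omega$ that is the identity near $\operatorname{dom}R$. For this algorithm, $T$ and $\Phi$ are understood to be composed with $\varpi$ in the parameter, and $B$ includes the factor $\varpi'$.

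> **Algorithm 2.2 (full adjoint).** Let $\xi^0,\chi^1,\chi^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Pick $\alpha^1\in\operatorname{dom}R$ and $u^1\in\mathcal U$, and set $p^1=0$. For $k\ge1$, with $\theta_k=1-\lambda_k$:
>
> 1. Set $\xi^k=\theta_k\xi^{k-1}+(1-\theta_k^2)^{1/2}\chi^k$ and $\beta^k=\alpha^k+r_k\xi^k$.
> 2. With $(A_k,B_k)=DT(u^k,\beta^k)$, set $u^{k+1}=T(u^k,\beta^k)$ and $p^{k+1}=\theta_kA_kp^k+B_k$.
> 3. Set $q^k=J'(u^{k+1})p^{k+1}$ and $\alpha^{k+1}=\operatorname{prox}_{\sigma_kR}(\alpha^k-\sigma_kq^k)$.

### 2.4 Assumptions

**Assumption 2.1.** Each $J_i$ is semialgebraic and $C^2$. Each $T_i$ is semialgebraic and Lipschitz, and has a stratified derivative $(A,B)$ such that, for some $\kappa\in(0,1]$, at every point,
$$
\|Au'\|^2+\kappa\|Au'-u'\|^2\le\|u'\|^2\qquad(u'\in U_i).
$$

**Assumption 2.2.** For each $i$:

(i) $J_i$ is constant on the fixed points of $T_i(\cdot,\alpha)$ for every $\alpha\in\Omega$, and $\Phi_i$ is Lipschitz.

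(ii) For some $\pi>0$, at every point $(u,\alpha)$,
$$
\|Au'+Bv\|^2+\kappa|J_i'(u)u'|^2\le\|u'\|^2+\pi\|v\|^2\qquad(u'\in U_i,\ v\in\mathbb R^n).
$$

(iii) For all $u^0\in\mathcal U_i$, all $N$, and all $\beta^0,\dots,\beta^N\in\Omega$, the iterates $u^{k+1}=T_i(u^k,\beta^k)$ satisfy
$$
\sum_{k=0}^N\|u^{k+1}-u^k\|^2\le C\Bigl(1+\sum_{k<N}\|\beta^{k+1}-\beta^k\|\Bigr).
$$

A *block* is a set of consecutive iterations $\{k_0,\dots,k_1\}$. Its *length* is $h=\sum_{k=k_0}^{k_1}\sigma_k$.

**Assumption 2.3.** The steps $\sigma_k>0$ are nonincreasing, the radii $\rho_k\ge1$ are nondecreasing, and
$$
\textstyle\sum_k\sigma_k=\infty,\qquad \sigma_k\log k\to0,\qquad\rho_k\to\infty,\qquad\sigma_k\rho_k^2\to0.
$$
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, in every block of $N$ iterations, the number $N_i$ of batches containing $i$ satisfies
$$
|N_i/\nu-N|\le\varepsilon N+C_\varepsilon\log(k_0+1).
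$$

**Remark 2.4 (Interpretation).** By (1.2) and Jensen's inequality, Assumption 2.1 makes $T(\cdot,\alpha)$ averaged. In particular it is nonexpansive, and $L$ steps with a fixed parameter reduce the residual $\|T(u,\alpha)-u\|$ to at most $C/\sqrt L$.

Assumption 2.2 is needed only for Algorithm 2.1. Part (ii) asks for decay only in the direction seen by $J$. Nothing is assumed about the adjoint iterates.

The sampling condition holds for full batches, cyclic sweeps, and reshuffling. By Hoeffding's inequality and the Borel–Cantelli lemma, it holds almost surely for independent batches with $\mathbb P(i\in I_k)=\nu$.

### 2.5 Convergence analysis

Let $t_k=\sum_{j<k}\sigma_j$. We interpolate $\alpha^k$ linearly between the times $t_k$ to obtain $\alpha(t)$. Other sequences are extended as constants on $[t_k,t_{k+1})$.

**Definition 2.5.** The estimates $q^k$ *track* a set-valued map $G$ *in the mean* if $q^k=\hat q^k+e^k$, where:

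(i) Uniformly over blocks of length $h\le1$, as $k_0\to\infty$,
$$
\sum\sigma_k\|\hat q^k\|^2\le Ch+o(1),\qquad
\Bigl\|\sum\sigma_ke^k\Bigr\|+\Bigl|\sum\sigma_k\langle e^k,\alpha^k\rangle\Bigr|+\sum\sigma_k^2\|q^k\|^2=o(1).
$$

(ii) Whenever $\tau_j\to\infty$, $\alpha(\tau_j+\cdot)\to\bar\alpha$ locally uniformly, and $\hat q(\tau_j+\cdot)\rightharpoonup\bar q$ in $L^2_{\rm loc}[0,\infty)$, we have $\bar q(t)\in G(\bar\alpha(t))$ for almost every $t$.

**Lemma 2.6.** Let $\mathcal M$ be adapted to a Lipschitz function $F$, and let $G\subset\partial_{\mathcal M}F$ on $\operatorname{dom}R$. Suppose that $\sigma_k\to0$, $\sum_k\sigma_k=\infty$, and $\alpha^{k+1}=\operatorname{prox}_{\sigma_kR}(\alpha^k-\sigma_kq^k)$, where the $q^k$ track $G$ in the mean. Then $(F+R)(\alpha^k)$ converges, and every cluster point satisfies $0\in G(\alpha)+\partial R(\alpha)$.

*Proof.* The optimality condition of the proximal step gives
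$$
\|\alpha^{k+1}-\alpha^k\|\le\sigma_k(\|q^k\|+L_R).
\tag{2.2}
$$
Together with the three-point identity and Young's inequality, it also gives, for every $\tilde\alpha\in\operatorname{dom}R$,
$$
\tfrac12\|\alpha^{k+1}-\tilde\alpha\|^2-\tfrac12\|\alpha^k-\tilde\alpha\|^2
\le\sigma_k\bigl(\langle q^k,\tilde\alpha-\alpha^k\rangle+R(\tilde\alpha)-R(\alpha^k)\bigr)+\tfrac12\sigma_k^2(\|q^k\|+L_R)^2.
$$
Summing with $\tilde\alpha=\alpha^{k_0}$ yields $\|\alpha^k-\alpha^{k_0}\|^2\le Ch+o(1)$ on blocks. Hence every sequence $\tau_j\to\infty$ has a subsequence with limits $(\bar\alpha,\bar q)$ as in Definition 2.5 (ii). By part (i) of the definition, $\bar q$ is essentially bounded, and for $s<t$,
$$
\tfrac12\|\bar\alpha(t)-\tilde\alpha\|^2-\tfrac12\|\bar\alpha(s)-\tilde\alpha\|^2\le\int_s^t\langle\bar q,\tilde\alpha-\bar\alpha\rangle+R(\tilde\alpha)-R(\bar\alpha).
$$
Taking $\tilde\alpha=\bar\alpha(s)$ shows that $\bar\alpha$ is Lipschitz. Differentiating then gives $-\dot{\bar\alpha}-\bar q\in\partial R(\bar\alpha)$ almost everywhere.

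Elements of $\partial R(\alpha)$ agree with the derivative of $R|_{M_\alpha}$ on tangent vectors. Since $\bar q\in\partial_{\mathcal M}F(\bar\alpha)$, it follows that
$$
\tfrac d{dt}(F+R)(\bar\alpha(t))=-\|\dot{\bar\alpha}(t)\|^2\quad\text{for almost every }t.
$$
Consequently,
$$
(F+R)(\bar\alpha(t))\ge(F+R)(\bar\alpha(0))\text{ for some }t>0\ \implies\ 0\in(G+\partial R)(\bar\alpha(0)).
\tag{2.3}
$$

A zero $\alpha$ of $G+\partial R$ is a critical point of $(F+R)|_{M_\alpha}$. By Sard's theorem, the values of $F+R$ at such zeros form a null set.

Suppose that $(F+R)(\alpha(t))$ does not converge. Pick $c<c'$ strictly between its lower and upper limits, with $c$ outside this null set. There are times $\tau_j\to\infty$ at which the value is $c$, and after which it stays at least $c$ until it reaches $c'$. Along a locally uniformly convergent subsequence, the time needed to reach $c'$ is bounded away from zero. Now (2.3) contradicts the choice of $c$.

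Thus the values converge, and $F+R$ is constant along every limit curve. Each cluster point is the initial point of such a curve, so (2.3) finishes the proof. ∎

We can now state the main results. Under Assumptions 2.1 and 2.2, we fix a common refinement $\mathcal M$ of the partitions given by Lemma A.2 for $i=1,\dots,m$. We choose it adapted to $\Phi$, with $\partial_C\Phi\subset\partial_{\mathcal M}\Phi$. It does not depend on the initial point, step lengths, or batches.

**Theorem 2.7.** Suppose Assumptions 2.1 to 2.3 hold, and run Algorithm 2.1 from any initial point.

(i) If $r_k\equiv0$, then $\Psi(\alpha^k)$ converges and every cluster point is $\mathcal M$-critical. If $k\sigma_k\to0$, this also holds with the restarts removed.

(ii) Let $0<2b<1-c<a\le1$, let $\omega_1,\dots,\omega_n$ be linearly independent over $\mathbb Q$, and take
$$
\sigma_k=\sigma_1k^{-a},\quad\rho_k=\rho_1k^b,\quad r_k=\frac r{\log(k+2)},\quad\xi^k=\bigl(\sin(\omega_lk^c)\bigr)_{l=1}^n,
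\tag{2.4}
$$
with $r>0$ small enough to keep $\beta^k$ in $\Omega$. Then $\Psi(\alpha^k)$ converges and every cluster point is Clarke stationary.

*Proof.* Combine Lemma 2.6 with Theorems 4.3 and 4.5. For the second claim in (i), the inequality (4.1) below gives $\|\tilde w_i^k\|^2\le k/\kappa$. The choice $\rho_k=\sqrt{k/\kappa}$ is then admissible, and never triggers a restart. ∎

**Corollary 2.8.** In both cases of Theorem 2.7, $T_i(u_i^k,\alpha^k)-u_i^k\to0$ for every $i$. Moreover, for all $l\in\mathbb R^n$ outside a null set, the whole sequence $\alpha^k$ converges when $R$ is replaced by $R+\langle l,\cdot\rangle$.

*Proof.* By nonexpansivity, the residual $\|T_i(u_i^k,\beta^k)-u_i^k\|$ grows by at most $C\|\beta^{k+1}-\beta^k\|$ per iteration. Consider the $\lceil C'\log k\rceil$ iterations preceding $k$, for a large constant $C'$. By Lemma 4.1 and, in case (ii), by (2.4), the path length of $\beta$ over them tends to zero. The number of updates of $u_i$ among them tends to infinity. By Assumption 2.2 (iii), the smallest residual at these updates tends to zero. Since $\beta^k-\alpha^k\to0$, the first claim follows.

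For each member $M\subset\operatorname{dom}R$, the pairs $(\alpha,l)$ with $\alpha$ critical for $(\Psi+\langle l,\cdot\rangle)|_M$ form a semialgebraic set of dimension $n$. So for almost every $l$ there are finitely many $\mathcal M$-critical points. Since $\alpha^{k+1}-\alpha^k\to0$, the set of cluster points is connected, and hence a singleton. ∎

For the second result, define $\Phi_{[r]}(\alpha):=\mathbb E\,\Phi(\alpha+r\xi)$ with $\xi$ standard Gaussian. Since $\Phi$ is bounded, this function is smooth, and
$$
\nabla\Phi_{[r]}(\alpha)=r^{-1}\mathbb E[\Phi(\alpha+r\xi)\xi].
\tag{2.5}
$$

**Theorem 2.9.** Suppose Assumption 2.1 holds. Run Algorithm 2.2 from any initial point with $\sigma_k=\sigma_1k^{-a}$ and $\lambda_k=\lambda_1k^{-b}$, where $\lambda_1\in(0,1)$ and $0<3b<2a-1\le1$.

(i) Suppose $J$ is constant on the fixed points of $T(\cdot,\alpha)$ for almost every $\alpha\in\Omega$, and let $r_k\equiv r>0$. Then, almost surely, $(\Phi_{[r]}+R)(\alpha^k)$ converges and every cluster point satisfies $0\in\nabla\Phi_{[r]}(\alpha)+\partial R(\alpha)$.

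(ii) Suppose Assumption 2.2 (i) holds, and let $r_k=r/\log(k+2)$ with $r>0$. Then, almost surely, $\Psi(\alpha^k)$ converges and every cluster point is Clarke stationary.

*Proof.* Combine Lemma 2.6 with Theorem 4.7, taking $F=\Phi_{[r]}$ in (i) and $F=\Phi$ in (ii). ∎

## 3 Primal-dual splitting for the inner problem

We first describe the PDPS step and its derivative. We then derive Assumptions 2.1 and 2.2 from one energy estimate.

### 3.1 The step and its derivative

Consider the inner problem of (1.1) with semialgebraic $X_0$, $f$, and $g$. Let $J$ be a semialgebraic $C^2$ function of $x$. For parameters in a neighbourhood of $\Omega$, we assume:

- $X_0$ is nonempty, closed, and convex, and $K$ is linear.
- $f$ is $C^2$ with $\gamma\operatorname{Id}\le\nabla_x^2f\le L\operatorname{Id}$ for some $\gamma\ge0$. If $\gamma=0$, then $X_0$ is bounded.
- $g(\cdot;\alpha)$ is convex and $L_g$-Lipschitz, and $g(\cdot;\alpha)-g(\cdot;\tilde\alpha)$ is $L_g\|\alpha-\tilde\alpha\|$-Lipschitz.

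This includes isotropic and anisotropic total variation with learned, spatially varying weights, as well as wavelet and nuclear norm penalties. Adding two subgradient inequalities gives
$$
\langle y-\tilde y,z-\tilde z\rangle\ge-L_g\|\alpha-\tilde\alpha\|\|z-\tilde z\|
\qquad\bigl(y\in\partial g(z;\alpha),\ \tilde y\in\partial g(\tilde z;\tilde\alpha)\bigr).
\tag{3.1}
$$

Let $\tau_x,\tau_y>0$ satisfy $\tau_xL/2+\tau_x\tau_y\|K\|^2<1$. The PDPS step $T(u,\alpha)=(x_+,y_+)$ is
$$
x_+=\operatorname{proj}_{X_0}\bigl(x-\tau_x(\nabla_xf(x;\alpha)+K^*y)\bigr),\qquad
y_+=\Pi\bigl(y+\tau_yK(2x_+-x),\alpha\bigr),
$$
where $\Pi(s,\alpha)=\operatorname{prox}_{\tau_yg^*(\cdot;\alpha)}(s)$. Equivalently,
$$
\frac{x_+-x}{\tau_x}+n_++\nabla_xf(x;\alpha)+K^*y=0,\qquad
\frac{y_+-y}{\tau_y}+z_+-K(2x_+-x)=0,
\tag{3.2}
$$
with $n_+$ normal to $X_0$ at $x_+$, and $y_+\in\partial g(z_+;\alpha)$. Writing $s=y_++\tau_yz_+$ and using (3.1) shows that
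$$
\|\Pi(s,\alpha)-\Pi(\tilde s,\tilde\alpha)\|^2\le\|s-\tilde s\|^2+L_g^2\|\alpha-\tilde\alpha\|^2.
$$
Thus $T$ is locally Lipschitz and semialgebraic.

We always have $\|y_+\|\le L_g$, and if $\gamma>0$, the map $x\mapsto x_+$ is a uniform contraction. Hence any $u^1$ with $x^1\in X_0$ lies in an invariant set of the form $\mathcal U=(X_0\cap\text{ball})\times\text{ball}$.

We form $DT$ by the chain rule, using semialgebraic selections $D_x$ and $(D_y,E)$ of limits of Jacobians of $\operatorname{proj}_{X_0}$ and $\Pi$. The reduced adjoint step then has the same structure as a PDPS step. Indeed, with $\hat y=D_y^*w_y$ and $\hat x=D_x^*(w_x+2\tau_yK^*\hat y)$,
$$
wA=\bigl((\operatorname{Id}-\tau_x\nabla_x^2f)\hat x-\tau_yK^*\hat y,\ \hat y-\tau_xK\hat x\bigr),\qquad
wB=E^*w_y-\tau_x(\nabla_\alpha\nabla_xf)\hat x.
$$
We equip $U$ with the norm given by
$$
Q=\begin{pmatrix}\tau_x^{-1}\operatorname{Id}&-K^*\\-K&\tau_y^{-1}\operatorname{Id}\end{pmatrix}.
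$$

### 3.2 Energy estimates

**Lemma 3.1.** Let $(u',v)$ be the difference of two points of $\mathcal U\times\Omega$, and $u_+'$ the difference of their images under $T$. Alternatively, let $(u',v)$ be arbitrary and $u'_+=Au'+Bv$. If $\gamma>0$, then for some $\kappa_0>0$,
$$
\|u'_+\|_Q^2+\kappa_0\bigl(\|u_+'-u'\|_Q^2+\|x'\|^2\bigr)\le\|u'\|_Q^2+C\|v\|^2.
\tag{3.3}
$$
If $\gamma=0$ and $v=0$, this holds without the term $\|x'\|^2$.

*Proof.* In both cases, (3.2) gives, for $d=u'_+-u'$,
$$
Qd+\bigl(n'+Hx'+K^*y'_++c',\ z'-Kx'_+\bigr)=0.
$$
Here $H$ is symmetric with $\gamma\operatorname{Id}\le H\le L\operatorname{Id}$, and
$$
\|c'\|\le C\|v\|,\qquad\langle n',x'_+\rangle\ge0,\qquad\langle z',y'_+\rangle\ge-L_g\|v\|\|z'\|.
$$
For differences, the last two inequalities are monotonicity and (3.1). They pass to Jacobians of $\operatorname{proj}_{X_0}$ and $\Pi$, and to their limits.

Test the equation with $u_+'$. Writing $\bar x=(x'+x'_+)/2$, we have $\langle Hx',x'_+\rangle\ge\gamma\|\bar x\|^2-\frac L4\|d_x\|^2$. Therefore
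$$
\tfrac12\|u'_+\|_Q^2-\tfrac12\|u'\|_Q^2+\bigl(\tfrac12\|d\|_Q^2-\tfrac L4\|d_x\|^2\bigr)+\gamma\|\bar x\|^2\le C\|v\|(\|x'_+\|+\|z'\|).
$$
The bracket is positive definite in $d$ by the step length condition. The norms of $x'$, $x'_+$, and $z'$ are at most $C(\|\bar x\|+\|d\|)$. Young's inequality finishes the proof. ∎

**Theorem 3.2.** The PDPS satisfies Assumption 2.1. If $\gamma>0$, it also satisfies Assumption 2.2.

*Proof.* Lemma 3.1 gives Assumption 2.1. Let $\gamma>0$. Since $|J'(u)u'|\le C\|x'\|$, the lemma gives Assumption 2.2 (ii). Applied to two fixed points, it gives $\|x'\|\le C\|v\|$, and hence (i).

For (iii), write $d^k=u^{k+1}-u^k$, $\mathcal D=\sum_k\|d^k\|^2$, and $\mathcal L=1+\sum_k\|\beta^{k+1}-\beta^k\|$. Summing (3.3) over consecutive iterates, and using that $\Omega$ is bounded, gives $\sum_k\|d_x^k\|^2\le C\mathcal L$. For $k\ge1$, the second equation of (3.2) gives
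$$
\begin{aligned}
\tau_y^{-1}\|d_y^k\|^2={}&\langle Kd_x^k,d_y^k\rangle+\langle Kx^{k+1}-z^{k+1},y^{k+1}\rangle-\langle Kx^k-z^k,y^k\rangle\\
&+\langle y^k,z^{k+1}-z^k\rangle-\langle K^*y^k,d_x^k\rangle.
\end{aligned}
$$
By convexity,
$$
\langle y^k,z^{k+1}-z^k\rangle\le g(z^{k+1};\beta^{k-1})-g(z^k;\beta^{k-1}).
$$
By the first equation of (3.2) and $\langle n^k,d_x^k\rangle\le0$,
$$
-\langle K^*y^k,d_x^k\rangle\le\tau_x^{-1}\|d_x^k\|^2+f(x^{k+1};\beta^k)-f(x^k;\beta^k)+\langle n^{k+1}-n^k,d_x^k\rangle.
$$
Moreover, $\|n^{k+1}-n^k\|\le C(\|d^k\|+\|d^{k-1}\|+\|\beta^k-\beta^{k-1}\|)$.

All variables are bounded, and we may assume $g(0;\cdot)=0$. The terms in $f$ and $g$ therefore telescope up to $C\mathcal L$. Summing and using the Cauchy–Schwarz inequality gives $\mathcal D\le C\mathcal L+C\sqrt{\mathcal L\mathcal D}$. Hence $\mathcal D\le C\mathcal L$. ∎

For $\gamma>0$, Corollary 2.8 and compactness now also give $x_i^k-S_i(\alpha^k)\to0$.

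## 4 Mean tracking for the adjoint

We treat the reduced adjoint in Section 4.1, and the full adjoint in Section 4.2.

### 4.1 The reduced adjoint

Assumptions 2.1 to 2.3 are in force. For a block starting at $k_0$, set $\eta=\sup_{k\ge k_0}\sigma_k\rho_k^2$, which tends to zero as $k_0\to\infty$. For fixed $i$, we write $\sum'$ for the sum over those $k$ in the block with $i\in I_k$. Since $\sigma_k$ is nonincreasing, summation by parts in Assumption 2.3 gives
$$
\Bigl|\nu^{-1}{\sum}'\sigma_k-h\Bigr|\le\varepsilon h+C_\varepsilon\sigma_{k_0}\log(k_0+1).
\tag{4.0}
$$
Let $\zeta^k=\tilde w^k-w^{k+1}$ be the part of the adjoint discarded by a restart.

**Lemma 4.1.** On every block,
$$
{\sum}'\sigma_k\bigl(\|q_i^k\|^2+\rho_k\|\zeta^k\|\bigr)\le C(h+\eta)
\quad\text{and}\quad
\sum\|\alpha^{k+1}-\alpha^k\|\le C(h+\eta).
$$

*Proof.* By Assumption 2.2 (ii), the map $(u',\sqrt\pi v)\mapsto(Au'+Bv,\sqrt\kappa J'(u)u')$ has norm at most one. So does its transpose. Applying the transpose to $(w^k,\kappa^{-1/2})$ gives
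$$
\|\tilde w^k\|^2+\pi^{-1}\|q_i^k\|^2\le\|w^k\|^2+\kappa^{-1}.
\tag{4.1}
$$
The restart rule gives $\|\tilde w^k\|^2\ge\|w^{k+1}\|^2+\rho_k\|\zeta^k\|$ and $\|w^k\|\le\rho_k$. Since $\sigma_k$ is nonincreasing,
$$
{\sum}'\sigma_k(\|w^k\|^2-\|w^{k+1}\|^2)\le\sigma_{k_0}\|w^{k_0}\|^2\le\eta.
$$
This proves the first bound. The second follows from it and (2.2). ∎

The next estimate takes the place of the adjoint tracking inequality.

**Lemma 4.2.** Fix $i$, $v\in\mathbb R^n$, and $\varepsilon\in(0,1]$. Suppose $v$ is tangent to $M_{\hat\alpha}$ at $\hat\alpha$, and let $\delta=\delta(\hat\alpha)$ be as in Lemma A.2. Consider a block with $\eta\le h\le1$, on which $\|\beta^k-\hat\alpha\|\le\delta$ and the path length of $\beta^k$ is at most one. Then
$$
\Bigl|{\sum}'\sigma_k\bigl(\langle q_i^k,v\rangle-\Phi_i'(\hat\alpha;v)\bigr)\Bigr|
\le Ch\Bigl(\varepsilon+\delta^{-2}\bigl(\sqrt{\eta/h}+\rho_{k_0}^{-1}\bigr)\Bigr),
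$$
where $C$ does not depend on $\varepsilon$, $\hat\alpha$, or the block.

*Proof.* Take $\psi$ from Lemma A.2, and set $\psi_k=\psi(u^k,\beta^k)$. At each update,
$$
\bigl|\langle q_i^k,v\rangle-\Phi_i'(\hat\alpha;v)+(w^{k+1}-w^k+\zeta^k)\psi_k\bigr|
\le\varepsilon(1+\|q_i^k\|)+C\delta^{-2}\rho_k\|u^{k+1}-u^k\|.
$$
We multiply by $\sigma_k$ and sum. Assumption 2.2 (iii), applied along the updates, gives $\sum'\|u^{k+1}-u^k\|^2\le C$. Also $\sigma_k\rho_k\le\sqrt{\eta\sigma_k}$. By Lemma 4.1 and the Cauchy–Schwarz inequality, the right-hand side contributes at most $C\varepsilon h+C\delta^{-2}\sqrt{\eta h}$. The restarts contribute at most $Ch/(\delta\rho_{k_0})$.

It remains to bound $\sum'\sigma_k(w^{k+1}-w^k)\psi_k$. Write $k^+$ for the update following $k$, so that $w^{k^+}=w^{k+1}$. Summation by parts gives two boundary terms, each at most $\delta^{-1}\sqrt{\eta\sigma_{k_0}}$, and the sum of the terms
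$$
(\sigma_k-\sigma_{k^+})w^{k+1}\psi_k+\sigma_{k^+}w^{k+1}(\psi_k-\psi_{k^+}).
$$
We have $\|w^{k+1}\|\le\sqrt{\eta/\sigma_k}$. The first terms therefore sum to at most $2\delta^{-1}\sqrt{\eta\sigma_{k_0}}$. Moreover,
$$
\|\psi_k-\psi_{k^+}\|\le C\delta^{-2}\bigl(\|u^{k+1}-u^k\|+\|\beta^{k^+}-\beta^k\|\bigr),
$$
and the squares of the bracket have a bounded sum. So the second terms sum to at most $C\delta^{-2}\sqrt{\eta h}$. Since $\sigma_{k_0}\le h$, the claim follows. ∎

**Theorem 4.3.** If $r_k\equiv0$, then the $q^k$ track $\partial_{\mathcal M}\Phi$ in the mean.

*Proof.* Take $e^k=0$. Lemma 4.1 gives Definition 2.5 (i).

Let $(\bar\alpha,\bar q)$ be limits as in part (ii). Fix a Lebesgue point $t$ of $\bar q$, a vector $v$ tangent to $M_{\hat\alpha}$ at $\hat\alpha=\bar\alpha(t)$, and $\varepsilon\in(0,1]$. For small $h$ and large $j$, Lemma 4.1 shows that the block covering $[\tau_j+t,\tau_j+t+h]$ satisfies the hypotheses of Lemma 4.2 for every $i$. Sum over $i$, use (4.0), and let $j\to\infty$. This gives
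$$
\Bigl|\int_t^{t+h}\langle\bar q,v\rangle-h\Phi'(\hat\alpha;v)\Bigr|\le C\varepsilon h.
$$
Divide by $h$, let $h\to0$, and then let $\varepsilon\to0$. ∎

To obtain Clarke subgradients, we show that the perturbed parameter spends little time near any algebraic hypersurface.

**Lemma 4.4.** Assume (2.4). Let $P\ne0$ be a polynomial and $\mu>0$. In the epoch $E_j=\{k\mid j\le k^c<j+1\}$, the proportion of iterations with $|P(\beta^k)|\le2k^{-\mu}$ tends to zero as $j\to\infty$.

*Proof.* Let $k_j=\min E_j$. The epoch has length $O(k_j^{1-c-a})$. By Lemma 4.1, $\alpha^k$ varies on it by at most the same order, while $r_k$ varies by $O(k_j^{-c})$.

Let $n_j$ be the norm of the coefficient vector of $P_j(\xi)=P(\alpha^{k_j}+r_{k_j}\xi)$. The terms of top degree show that $n_j\ge r_{k_j}^{\deg P}/C$. Thus every negative power of $k_j$ is $o(n_j)$.

Any subsequence has a further subsequence along which $P_j/n_j\to P_\infty\neq0$ and $j\omega\to\varphi$ modulo $2\pi$. Along it, uniformly in $k\in E_j$,
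$$
P(\beta^k)/n_j-H(k^c-j)\to0,\qquad H(s):=P_\infty\bigl((\sin(\varphi_l+\omega_ls))_{l=1}^n\bigr).
$$
By Kronecker's theorem, the argument of $P_\infty$ is dense in $[-1,1]^n$ as $s$ ranges over $\mathbb R$. So the analytic function $H$ is not identically zero, and has finitely many zeros in $[0,1]$. The points $k^c-j$ are asymptotically equidistributed in $[0,1]$, and $k^{-\mu}/n_j\to0$. The claim follows. ∎

**Theorem 4.5.** Under (2.4), the $q^k$ track $\partial_C\Phi$ in the mean.

*Proof.* Again take $e^k=0$, so that only Definition 2.5 (ii) remains. Fix $v$ and $\varepsilon$. Let $\Omega^\circ$ be the union of the open members of $\mathcal M$. On it, let $\delta$ be the minimum over $i$ of the functions from Lemma A.2.

Since $\delta$ is semialgebraic and positive, it satisfies a polynomial equation $\sum_lP_l(\alpha)\delta^l=0$ with $P_0\ne0$. As $\delta\le1$, this gives $|P_0|\le C\delta$. Multiplying $P_0$ by a suitable polynomial, we obtain $P\neq0$ such that
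$$
P=0\ \text{ on }\Omega\setminus\Omega^\circ,\qquad|P|\le\delta\ \text{ on }\Omega^\circ.
$$

Choose $\vartheta\in(2b,1-c)$ and $\mu>0$ with $2\mu<\min\{b,\ \vartheta/2-b,\ 1-c-\vartheta\}$. Divide the iterations into consecutive blocks with $\lceil k_0^\vartheta\rceil$ elements. On such a block, $h$ has order $k_0^{\vartheta-a}$ and $\eta/h=O(k_0^{2b-\vartheta})$. The path length of $\beta^k$ is $O(k_0^{\vartheta+c-1})=o(k_0^{-\mu})$.

Call a block *good* if $|P(\beta^{k_0})|\ge k_0^{-\mu}$. On late good blocks, Lemma 4.2 applies with $\hat\alpha=\beta^{k_0}$ and $\delta\ge k_0^{-\mu}$. With (4.0), it gives
$$
\sum\sigma_k\langle q^k,v\rangle\le h\bigl(\langle\nabla\Phi(\beta^{k_0}),v\rangle+C\varepsilon+o(1)\bigr)\le h\bigl(\Phi^\circ(\beta^{k_0};v)+C\varepsilon+o(1)\bigr).
$$
On the other blocks, the left-hand side is at most $Ch$ by Lemma 4.1. For large $k_0$, all their iterations satisfy $|P(\beta^k)|\le2k^{-\mu}$. The epochs have vanishing length, and $\sigma_k$ is constant on each up to a factor $1+o(1)$. By Lemma 4.4, these blocks therefore fill a vanishing part of $[\tau_j+s,\tau_j+t]$ for any $s<t$.

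Since $\beta^k-\alpha^k\to0$, upper semicontinuity and Fatou's lemma give
$$
\int_s^t\langle\bar q,v\rangle\le\int_s^t\Phi^\circ(\bar\alpha;v)+C\varepsilon(t-s).
$$
Let $\varepsilon\to0$, and let $v$ range over a countable dense set. We obtain $\bar q\in\partial_C\Phi(\bar\alpha)$ almost everywhere. ∎

### 4.2 The full adjoint

We now work under the hypotheses of either part of Theorem 2.9. Since $\|A_k\|\le1$, induction gives $\|p^{k+1}\|\le C/\lambda_k$. With (2.2), it follows that
$$
\|q^k\|\le C/\lambda_k,\qquad\|\alpha^{k+1}-\alpha^k\|\le C\sigma_k/\lambda_k.
\tag{4.2}
$$
Let $\mathbb E_j$ denote expectation conditional on $\xi^0,\dots,\xi^j$. These variables determine $\alpha^{j+1}$, $u^{j+1}$, and $p^{j+1}$. For large $k$, set $N=\lceil\lambda_k^{-1}\log k\rceil$ and $j=j(k)=k-N$. Note that $3b<a\le1$.

**Lemma 4.6.** Almost surely, $\mathbb E_jq^k-\nabla\Phi_{[r_k]}(\alpha^{j+1})\to0$ as $k\to\infty$.

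*Proof.* Write $\hat\alpha=\alpha^{j+1}$, $\sigma=\sigma_k$, and $\lambda=\lambda_k$. On the iterations $j<l\le k$, the parameters $\sigma_l$, $\lambda_l$, and $r_l$ are constant up to factors $1+O(N/k)$. Each $\xi^j$ is standard Gaussian, so almost surely $\|\xi^j\|\le\log k$ for large $k$. We assume this bound.

*Step 1: freezing the outer variable.* Given the conditioning, $q^k$ is a Borel function of the path $(\beta^{j+1},\dots,\beta^k)$, bounded by $C/\lambda$. Let $\check q$ be the same function of the path $\check\beta^l=\hat\alpha+r_l\xi^l$.

Both paths have Gaussian transition kernels with the same covariance, which is at least $r_k^2\lambda\operatorname{Id}$. The first transitions coincide. For a given history, the means of the later ones differ by
$$
\alpha^l-\alpha^{l-1}+(1-\theta_lr_l/r_{l-1})(\alpha^{l-1}-\hat\alpha)=O(\sigma\lambda^{-1}\log k),
$$
where we used (4.2). By the chain rule for relative entropy, the two laws have divergence at most $C\sigma^2\lambda^{-4}r_k^{-2}\log^3k$. Pinsker's inequality gives
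$$
\|\mathbb E_jq^k-\mathbb E_j\check q\|\le C\sigma\lambda^{-3}r_k^{-1}\log^{3/2}k\to0.
$$

*Step 2: integration by parts.* Let $\check u$ be the final inner iterate along the frozen path. The value $J(\check u)$ is a Lipschitz function of that path. By (1.2) and Fubini's theorem, its derivative with respect to $\check\beta^l$ is almost everywhere
$$
Z_l=J'(\check u)A_k\cdots A_{l+1}B_l,\qquad\|Z_l\|\le C,
$$
with the matrices evaluated along the frozen path.

Put $\Theta_{l,k}=\theta_{l+1}\cdots\theta_k$, so that $\Theta_{j,k}\le1/k$. Unrolling the adjoint step gives
$$
\check q=\sum_{l=j+1}^k\Theta_{l,k}Z_l+O\bigl((k\lambda)^{-1}\bigr).
$$
The same weights appear in the conditional covariances of the noise:
$$
\operatorname{Cov}_j(\xi^k,\xi^l)=(\Theta_{l,k}-\Theta_{j,k}\Theta_{j,l})\operatorname{Id},\qquad\mathbb E_j\xi^k=\Theta_{j,k}\xi^j.
$$
Gaussian integration by parts gives
$$
\mathbb E_j\bigl[J(\check u)(\xi^k-\mathbb E_j\xi^k)\bigr]=\sum_{l=j+1}^kr_l\operatorname{Cov}_j(\xi^k,\xi^l)\,\mathbb E_jZ_l.
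$$
Since $N^2/k\to0$, we obtain $\mathbb E_j\check q=r_k^{-1}\mathbb E_j[J(\check u)\xi^k]+o(1)$.

The conditional density of $\xi^k$ differs from the standard one by $O(k^{-1}\log k)$ in $L^1$ with weight $1+\|\xi\|$. Comparing with (2.5) therefore gives
$$
\|\mathbb E_j\check q-\nabla\Phi_{[r_k]}(\hat\alpha)\|\le r_k^{-1}\mathbb E_j\bigl[|J(\check u)-\Phi(\check\beta^k)|\,\|\xi^k\|\bigr]+o(1).
\tag{4.3}
$$

*Step 3: the inner error.* Let $L=\lceil\lambda^{-1/4}\rceil$. For $k-L<l\le k$, we have $\mathbb E_j\|\check\beta^l-\check\beta^k\|\le C\sqrt{\lambda L}$. Compare the last $L$ inner steps with $L$ steps at the fixed parameter $\check\beta^k$. By Remark 2.4, the residual $\varrho=\|T(\check u,\check\beta^k)-\check u\|$ satisfies
$$
\mathbb E_j\varrho\le C\bigl(L^{-1/2}+L\sqrt{\lambda L}\bigr)\le C\lambda^{1/8}.
$$

In case (i) of Theorem 2.9, let
$$
o_\varepsilon(\beta)=\sup\{|J(u)-\Phi(\beta)|\mid u\in\mathcal U,\ \|T(u,\beta)-u\|\le\varepsilon\}.
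$$
This function is bounded. By compactness, it tends to zero with $\varepsilon$ for almost every $\beta$. By dominated convergence, $\mathbb E[o_\varepsilon(\hat\alpha+r\xi)\|\xi\|]\to0$ for standard Gaussian $\xi$, uniformly over fixed $\hat\alpha\in\operatorname{dom}R$. For fixed $\varepsilon$, the conditional probability of $\varrho>\varepsilon$ tends to zero. Hence the right-hand side of (4.3) tends to zero.

In case (ii), the continuous semialgebraic function $J(u)-\Phi(\alpha)$ on the compact set $\mathcal U\times\Omega$ vanishes wherever the residual does. The Łojasiewicz inequality gives $|J(\check u)-\Phi(\check\beta^k)|\le C\varrho^s$ for some $s\in(0,1/2]$. The first term on the right of (4.3) is then $O(\lambda^{s/8}\log k)$, which tends to zero. ∎

**Theorem 4.7.** Almost surely, the $q^k$ track $\nabla\Phi_{[r]}$ in the mean in case (i) of Theorem 2.9, and $\partial_C\Phi$ in case (ii).

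*Proof.* Take $\hat q^k=\nabla\Phi_{[r_k]}(\alpha^{j(k)+1})$. This is bounded in both cases. By (4.2),
$$
\lambda_k^{-1}\|\alpha^k-\alpha^{j(k)+1}\|\le C\sigma_k\lambda_k^{-3}\log k\to0.
\tag{4.4}
$$
In case (i), Definition 2.5 (ii) follows by continuity. In case (ii), we have $\nabla\Phi_{[r]}(\alpha)=\mathbb E\nabla\Phi(\alpha+r\xi)$. So $\limsup\langle\hat q^k,v\rangle\le\Phi^\circ(\alpha;v)$ along any subsequence with $\alpha^k\to\alpha$, and the property follows from Fatou's lemma.

For Definition 2.5 (i), note first that $\sigma_k\|q^k\|^2\to0$. Let $Y^k=q^k-\mathbb E_{j(k)}q^k$. By Lemma 4.6 and (4.4), it suffices to show that $\sum_k\sigma_kY^k$ and $\sum_k\sigma_k\langle Y^k,\alpha^{j(k)+1}\rangle$ converge almost surely.

Consider the range $k_0\le k<2k_0$, and let $\bar N=O(k_0^b\log k_0)$ be the largest value of $N$ in it. Along each residue class modulo $\bar N$, the terms of either series are martingale differences. By Doob's inequality, the maximal partial sum over the range has second moment at most
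$$
C\bar N\sum_{k_0\le k<2k_0}\sigma_k^2\lambda_k^{-2}=O(k_0^{1-2a+3b}\log k_0).
$$
The exponent is negative. These maxima therefore have summable expectations over dyadic $k_0$, and both series converge almost surely. ∎

## 5 Applications and examples

We first return to the two imaging problems of [21]. Two small examples then explain the roles of the perturbation and of the inexact adjoint.

**Example 5.1 (MRI and deblurring).** Let $X_0$ be a box of admissible intensities. Let $g\circ K$ be exact isotropic total variation, with a nonnegative Lipschitz semialgebraic weight depending on $\alpha$.

For MRI, $f(x;\alpha)=\frac12\|Z_\alpha(\mathcal Fx-z)\|^2$, where $\mathcal F$ is the Fourier transform and $Z_\alpha$ is the diagonal matrix of sampling weights. This is strictly convex whenever no weight vanishes.

For deblurring, $f(x;\alpha)=\frac12\|A_\alpha x-z\|^2$, where $A_\alpha$ is linear in $\alpha$ and equals the identity for one kernel. So $\det A_\alpha$ is a nonzero polynomial.

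In both cases the reconstruction is unique for almost every $\alpha$. The outer regularisers of [21] are admissible, the one for deblurring after restriction to a box. Thus Theorem 2.9 (i) applies with no further hypothesis, although $\operatorname{dom}R$ contains sparse masks and singular kernels.

Suppose that the forward operator is injective throughout $\Omega$, as in denoising, or that any positive multiple of $\|x\|^2$ is added to $f$. Then Theorem 2.7 applies as well, and Algorithm 2.1 with (2.4) reaches Clarke stationarity with one adjoint vector per image.

**Example 5.2 (The perturbation is needed).** Let $s(\alpha)=\max\{0,-\alpha\}$ and
$$
T(u,\alpha)=\bigl(s(\alpha),\ \max\{0,s(\alpha)-u_1\}\bigr),\qquad J(u)=3u_2,
$$
on $\mathcal U=[0,2]^2$ and $\Omega=[-2,2]$. Let $R(\alpha)=\alpha$ with domain $[-1,1]$. Use the derivative $0$ for $\max\{0,\cdot\}$ at the origin.

In the norm $(4u_1^2+u_2^2)^{1/2}$, the map $T(\cdot,\alpha)$ and all matrices $A$ contract by the factor $1/2$. So Assumptions 2.1 and 2.2 hold, as does the inner tracking inequality of [21]. Since $\Phi\equiv0$, the only Clarke stationary point is $-1$.

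Run Algorithm 2.1 with $m=\nu=1$, $r_k=0$, $\rho_k\ge4$, $\sigma_1\le1/2$, and $\sigma_{k-1}\le2\sigma_k$. No restart occurs.

- If $\alpha^k\ge0$, then $q^k=0$, $u_1^{k+1}=0$, $w^{k+1}=(0,3)$, and $\alpha^{k+1}=\alpha^k-\sigma_k$.
- If $\alpha^k<0\le\alpha^{k-1}$, then $q^k=-3$ and $\alpha^{k+1}=\alpha^k+2\sigma_k\in[0,2\sigma_k)$.

Hence $\alpha^k\to0$ from every $\alpha^1\in[0,1]$, however small the steps are. Theorem 2.7 (i) therefore cannot be improved to Clarke stationarity, even for almost every initial point.

**Example 5.3 (The inexact adjoint detects jumps).** Let $T(u,\alpha)=\operatorname{proj}_{[0,1]}(u+\alpha)$, which solves $\min_{u\in[0,1]}-\alpha u$, and let $J(u)=u$. Then $\Phi$ is the indicator function of $\{\alpha>0\}$, with values $0$ and $1$. For small $r>0$, take $R(\alpha)=\frac12(\alpha-r)^2$ with domain $[-1,1]$.

The exact derivative of $\Phi$ vanishes almost everywhere. A method that solves the inner and adjoint equations exactly therefore converges to $\alpha=r$, where $\Psi=1$, even if it evaluates the derivative at Gaussian perturbations of the parameter.

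By Theorem 2.9 (i), the cluster points of Algorithm 2.2 instead solve $r^{-1}\phi(\alpha/r)=r-\alpha$, where $\phi$ is the standard normal density. For small $r$, all solutions in $[-1,1]$ are negative, and they tend to zero with $r$. Their objective values thus tend to zero, as does the global minimum of $\Psi$.

## Appendix A Lipschitz correctors

We construct the function $\psi$ used in Lemma 4.2. We rely on the existence of Lipschitz stratifications, due to Mostowski [18] and Parusiński [20]. The semialgebraic version is contained in [19]. The formulation through vector fields is that of [20, Proposition 1.5].

**Theorem A.1.** Let $X$ be a compact semialgebraic set with finitely many given semialgebraic subsets. There are a partition of $X$ into *strata* and a constant $C$ with the following properties. Each given subset is a union of strata. The union $X^j$ of the strata of dimension at most $j$ is closed. If $X^{j-1}\subset W\subset X^j$ with $W$ compact, then every vector field on $W$ that is tangent to the strata, bounded by $L$, and $L$-Lipschitz, extends to a $CL$-Lipschitz field on $X^j$ tangent to the strata.

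Let $\bar V$ be tangent at $\bar s$ to a stratum of dimension $j$, and put $\Delta(\bar s)=\min\{1,\operatorname{dist}(\bar s,X^{j-1})\}>0$. Start from the field equal to $\bar V$ at $\bar s$ and to zero on $X^{j-1}$, and extend it repeatedly. We obtain a field $V$ on $X$, tangent to all strata, with
$$
V(\bar s)=\bar V,\qquad\operatorname{Lip}V\le C\|\bar V\|/\Delta(\bar s).
\tag{A.1}
$$

**Lemma A.2.** Suppose Assumptions 2.1 and 2.2 (i) hold, and fix $i$. There is a partition of $\Omega$, with $\Phi_i$ of class $C^1$ on its members, such that the following holds for it and all its refinements.

Let $v\in\mathbb R^n$ and $\varepsilon\in(0,1]$. On the set of $\hat\alpha$ at which $v$ is tangent to $M_{\hat\alpha}$, there is a semialgebraic function $\delta$ with values in $(0,1]$. For each such $\hat\alpha$, there is $\psi:\mathcal U\times\Omega\to U$ with $\|\psi\|\le\delta^{-1}$ and $\operatorname{Lip}\psi\le C\delta^{-2}$, such that
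$$
\begin{aligned}
\bigl|wBv-\Phi_i'(\hat\alpha;v)&+(wA+J'(u)-w)\psi(u,\alpha)\bigr|\\
&\le\varepsilon(1+\|wB\|)+C\delta^{-2}(1+\|w\|)\|T(u,\alpha)-u\|
\end{aligned}
\tag{A.2}
$$
for all $w\in U^*$ and $(u,\alpha)\in\mathcal U\times\Omega$ with $\|\alpha-\hat\alpha\|\le\delta=\delta(\hat\alpha)$. Here $(A,B)=DT(u,\alpha)$, and $C$ does not depend on $\varepsilon$ or $\hat\alpha$.

*Proof.* *Step 1: the partition.* Let $X=\Omega\times\mathcal U\times(\mathcal U-\mathcal U)$, with points $s=(\alpha,u,d)$. Define
$$
\Gamma=\{s\in X\mid d=T(u,\alpha)-u\},\qquad\Gamma_0=\Gamma\cap\{d=0\}.
$$
Apply Theorem A.1 to $X$. As the given subsets, take $X\cap\{d=0\}$ and the parts of $\Gamma$ above the members of the partition associated with $DT$.

Next take a $C^1$ cylindrical cell decomposition compatible with the strata, with the $\alpha$-coordinates first. Its projection is the required partition of $\Omega$.

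Through each point of a cell passes a $C^1$ section over the projected cell. Since $J(u)=\Phi_i(\alpha)$ on $\Gamma_0$, this shows that $\Phi_i$ is $C^1$ on the members. It also shows that each $\bar s=(\hat\alpha,\bar u,0)\in\Gamma_0$ has a vector
$$
\bar V=(v,u',0)\quad\text{tangent to its stratum, with}\quad J'(\bar u)u'=\Phi_i'(\hat\alpha;v).
$$
Refining the partition only shrinks the tangent spaces, so it preserves this property. We choose $\bar V$ semialgebraically in $\bar s$.

*Step 2: local correctors.* Extend $\bar V$ to a field $V=(V_\alpha,V_u,V_d)$ satisfying (A.1), and set
$$
\ell(\bar s)=\frac{\varepsilon\Delta(\bar s)}{C_1(1+\|\bar V\|)}.
$$
For a large enough constant $C_1$, we have $\operatorname{Lip}V\le1/\ell(\bar s)$. Within distance $\ell(\bar s)$ of $\bar s$, we also have
$$
\|V\|\le1/\ell(\bar s),\qquad\|V_\alpha-v\|\le\varepsilon,\qquad|J'(u)V_u-\Phi_i'(\hat\alpha;v)|\le\varepsilon.
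$$

Tangency to the strata has two consequences. First, $V_d=0$ on $\{d=0\}$, so $\|V_d(s)\|\le\|d\|/\ell(\bar s)$. Second, on $\Gamma$ we have $V_d=AV_u+BV_\alpha-V_u$. The latter rearranges as
$$
wBV_\alpha+(wA+J'(u)-w)V_u=J'(u)V_u+wV_d.
$$
At points of $\Gamma$ within distance $\ell(\bar s)$ of $\bar s$, it follows that
$$
\bigl|wBv-\Phi_i'(\hat\alpha;v)+(wA+J'(u)-w)V_u\bigr|\le\varepsilon(1+\|wB\|)+\|w\|\|d\|/\ell(\bar s).
\tag{A.3}
$$

*Step 3: gluing.* Let $\Gamma_\delta=\{s\in\Gamma\mid\|\alpha-\hat\alpha\|\le\delta,\ \|d\|\le\delta\}$. Call $\delta\in(0,1]$ *admissible* if every $s\in\Gamma_\delta$ has some $\bar s\in\Gamma_0$ above $\hat\alpha$ with
$$
\|s-\bar s\|+2\delta\le\ell(\bar s).
$$
Any positive number below an admissible one is admissible. Admissible numbers exist: otherwise, counterexamples for $\delta\to0$ would accumulate at some $\bar s\in\Gamma_0$ above $\hat\alpha$, where $\ell(\bar s)>0$. Let $\delta(\hat\alpha)$ be half their supremum. This is a first-order definition, so $\delta$ is semialgebraic.

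Take a maximal $\delta$-separated set $\{s_l\}\subset\Gamma_\delta$, with associated points $\bar s_l$ and fields $V^l$. For $s=(\alpha,u,T(u,\alpha)-u)$, define
$$
\chi_l(s)=\max\{0,\,2-\|s-s_l\|/\delta\},\qquad
\psi(u,\alpha)=\frac{\sum_l\chi_l(s)V^l_u(s)}{\max\{1,\sum_l\chi_l(s)\}}.
$$
The support of $\chi_l$ lies within distance $\ell(\bar s_l)$ of $\bar s_l$, and $\ell(\bar s_l)\ge2\delta$. The overlap of the supports is bounded in terms of the dimension. This gives the stated bounds on $\psi$.

On $\Gamma_\delta$ we have $\sum_l\chi_l\ge1$, so $\psi$ is a convex combination of the $V_u^l$, and (A.2) follows from (A.3). If instead $\|d\|>\delta$, the left-hand side of (A.2) is at most
$$
C\delta^{-1}(1+\|w\|)\le C\delta^{-2}(1+\|w\|)\|d\|.\qquad∎
$$

## References

1. K. B. Ariyur and M. Krstić, *Real-Time Optimization by Extremum-Seeking Control*, Wiley, 2003.
2. M. Benaïm, J. Hofbauer, and S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.* 44 (2005).
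3. Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach, Learning with differentiable perturbed optimizers, *NeurIPS*, 2020.
4. L. Bogensperger, A. Chambolle, and T. Pock, Convergence of a piggyback-style method for the differentiation of solutions of standard saddle-point problems, *SIAM J. Math. Data Sci.* 4 (2022).
5. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* 18 (2007).
6. J. Bolte and E. Pauwels, Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning, *Math. Program.* 188 (2021).
7. J. Bolte, E. Pauwels, and S. Vaiter, Automatic differentiation of nonsmooth iterative algorithms, *NeurIPS*, 2022.
8. J. V. Burke, A. S. Lewis, and M. L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, *SIAM J. Optim.* 15 (2005).
9. A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).
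10. E. Chzhen and S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060.
11. D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, Stochastic subgradient method converges on tame functions, *Found. Comput. Math.* 20 (2020).
12. N. Dizon and T. Valkonen, Differential estimates for fast first-order multilevel nonconvex optimisation, arXiv:2412.01481.
13. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
14. Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, The minimization of semicontinuous functions: mollifier subgradients, *SIAM J. Control Optim.* 33 (1995).
15. A. Griewank and C. Faure, Piggyback differentiation and optimization, in *Large-Scale PDE-Constrained Optimization*, Springer, 2003.
16. H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, 2003.
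17. R. Liu, Z. Liu, W. Yao, S. Zeng, and J. Zhang, Moreau envelope for nonconvex bi-level optimization: a single-loop and Hessian-free solution strategy, *ICML*, 2024.
18. T. Mostowski, Lipschitz equisingularity, *Dissertationes Math.* 243 (1985).
19. N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures, *Ann. Sci. Éc. Norm. Supér.* 49 (2016).
20. A. Parusiński, Lipschitz properties of semi-analytic sets, *Ann. Inst. Fourier* 38 (1988).
21. E. Suonperä and T. Valkonen, Single-loop methods for bilevel parameter learning in inverse imaging, *J. Nonsmooth Anal. Optim.* 5 (2025), arXiv:2408.08123.
22. E. Suonperä and T. Valkonen, Single-loop approaches to nonsmooth bilevel optimisation, arXiv:2606.19143.
23. P. Vicol, L. Metz, and J. Sohl-Dickstein, Unbiased gradient estimation in unrolled computation graphs with persistent evolution strategies, *ICML*, 2021.
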